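# Checking a Sampler Is Almost as Hard as Sampling: The Round Complexity of One-Sample Equivalence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivalence test certifies that the distribution $Q$ of a sample lies within a margin $\theta$ of a target $P$. If $P$ can be sampled, $O(\theta^{-2})$ observations suffice for the Maximum Mean Discrepancy (MMD). Stein discrepancies are meant to serve when only the score of $P$ is available. We determine what score access can achieve for well-conditioned log-concave targets in high dimension $d$.

A test that evaluates the score only at the data needs $e^{\Omega(d)}$ observations, even at a constant margin. For tests with $N$ observations and $N$ score evaluations at arbitrary points, the number of adaptive rounds required is of exact order $1+\log(1/\theta)/\log\log N$, whenever $\theta\ge d^{-1/2}$ and $N\ge e^{\log^4d}$. The lower bound also holds for smaller $N$. With polynomial resources, checking a sample therefore takes as many rounds as sampling $P$ from scratch, up to a doubly logarithmic factor. The lower bounds hold even for checking the mean of one coordinate.

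## 1 Introduction

Equivalence testing asks whether data give positive evidence that a model is adequate. Given independent observations from $Q$, a target $P$ on $\mathbb R^d$ and a discrepancy $D$, one tests
$$H_0: D(Q,P)\ge\theta\qquad\text{against}\qquad H_1: D(Q,P)<\theta .$$
Liu and Gandy (2026) give kernel tests in two settings. In the *two-sample* setting, $P$ can be simulated and $D$ is the MMD. In the *one-sample* setting, simulation is too costly, but the score $s_p=\nabla\log p$ can be evaluated anywhere. There $D$ is the kernel Stein discrepancy (KSD).

The two tests certify different things. A small MMD says that fixed, known functions have nearly the right expectations, whereas the test functions of the KSD depend on the target. Liu and Gandy point out that the two null sets can be very different. They also name uniform Type-I control and an interpretable margin as desirable goals. This raises a basic question: *can a one-sample test deliver the two-sample guarantee more cheaply than by sampling $P$?*

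Optimization suggests that it can. Finding the minimizer of a strongly convex function takes many sequential gradient evaluations, but one evaluation certifies a candidate. We show that sampling has no such shortcut. Our contributions are listed below and in Table 1.

1. Tests that evaluate the score at or near the data need $e^{\Omega(d)}$ observations. A KSD as small as $e^{-cd}$ is compatible with a mean error of order $\sqrt d$.
2. Our main result is a lower bound for all tests, wherever they query the score. With $T$ rounds and budget $N$, one needs $\log(N/\theta)\gtrsim\theta^{-1/(2T+2)}/T$. For condition number of order $\kappa$ and small margins, one needs $\kappa^{1/4}$ rounds up to logarithms.
3. We construct a $T$-round test with $\log N\lesssim\theta^{-3/T}\log^3d$. For fixed $\kappa$ and $N\ge e^{\log^4d}$, this determines the optimal number of rounds up to a constant factor.

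| Access to $P$ | Budget at MMD margin $\theta$ | Reference |
|---|---|---|
| Exact samples | $O(\theta^{-2})$ | Gretton et al. (2012) |
| Score at the data | at least $e^{cd}$, already for $\theta=c$ | Proposition 1 |
| Score anywhere, fixed number $T$ of rounds | between $\exp(c_T\theta^{-1/(2T+2)})$ and $\exp(C\theta^{-3/T}\log^3d)$ | Theorems 2 and 3 |
| Score anywhere, $C\log(1/\theta)$ rounds | at most $\theta^{-C}$ | Theorem 3(b) |

*Table 1: Cost of equivalence testing for fixed $\kappa$, small $\theta$ and $d\ge\theta^{-2}$.*

Section 2 gives the model and related work. Section 3 treats tests that stay near the data, and Section 4 treats general tests. Proofs are in the appendices.

## 2 Background

### 2.1 Kernel-based discrepancies

We use the Gaussian kernel $k(x,x')=\exp(-|x-x'|^2/(2d))$. Its bandwidth has the order chosen by the median heuristic for the targets below. The quantity $\mathrm{MMD}(Q,P)$ is the supremum of $\mathbb E_Qf-\mathbb E_Pf$ over the unit ball of its reproducing kernel Hilbert space. Writing $Q_N$ for the empirical measure and $W_1$ for the Wasserstein distance,
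$$\mathbb E\,\mathrm{MMD}^2(Q_N,Q)\le 1/N,\qquad \mathrm{MMD}(Q,P)\le W_1(Q,P)/\sqrt d. \tag{1}$$

The KSD may use any base kernel. It satisfies $\mathrm{KSD}^2(Q,P)=\mathbb E_{X,X'\sim Q}\,u_p(X,X')$, where the Stein kernel $u_p(x,x')$ depends on $P$ only through $s_p(x)$ and $s_p(x')$. We write $\gamma_d=\mathcal N(0,I_d)$.

### 2.2 Equivalence testing with score queries

For $\kappa\ge2$, let $\mathcal C_\kappa$ be the set of laws $P\propto e^{-V}$ on $\mathbb R^d$ with $V$ smooth and
$$V(0)=0,\qquad\nabla V(0)=0,\qquad \tfrac12I\preceq\nabla^2V\preceq\kappa I .$$
In particular, the mode is known.

A *$(T,N)$-test*, with $T\ge1$ and $N\ge2$, observes $N$ independent draws from $Q$. It then evaluates $s_p$ at no more than $N$ points, in $T$ rounds. The points in a round may depend on the sample, on earlier answers and on auxiliary randomness. Computation is unrestricted.

The test is *reliable at margin $\theta$* if, for every $P\in\mathcal C_\kappa$ and every law $Q$:

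- it rejects $H_0$ with probability at most $1/4$ when $\mathrm{MMD}(Q,P)\ge\theta$;
- it rejects $H_0$ with probability at least $3/4$ when $Q=P$.

Parallel repetition reduces both errors without adding rounds. Our lower bounds remain true if each query returns $V$ and all its derivatives.

### 2.3 Other related work

Gorham and Mackey (2015, 2017) showed that suitable Stein discrepancies control convergence. Kanagawa et al. (2022) prove quantitative bounds that deteriorate with dimension, and suggest that smaller classes of test functions may admit tighter ones. Proposition 1 limits any such improvement that is uniform over log-concave targets. The failure of score-based methods described by Wenliang and Kanagawa (2020) relies on separated modes, which our targets do not have.

Minimax results for estimating the KSD (Cribeiro-Ramallo et al., 2025) and for tolerant testing (Kania et al., 2025) treat the target as known. Bhatnagar et al. (2011) prove computational hardness of convergence diagnostics for Markov chains given by circuits.

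Log-concave targets can be sampled in few rounds by Picard iteration (Shen and Lee, 2019; Anari et al., 2024; Zhou and Sugiyama, 2025). The high-dimensional sampling lower bounds of Chewi et al. (2023) use Gaussian targets, which $d$ parallel queries identify. The round lower bounds of Zhou et al. (2025) concern exponentially small errors. In neither model is the algorithm handed a sample that may be exact, and this is the main obstacle here.

## 3 Tests That Evaluate the Score at the Data

KSD tests use the score only at the observations. So do graph Stein discrepancies and tests with learned kernels or critics. The following result covers all of them and is proved in Appendix B.1.

**Proposition 1.** *There is an absolute $c>0$ such that the following hold for all large $d$.*

*(a) No test that uses at most $e^{cd}$ observations, and queries only within distance $\sqrt d/20$ of them, is reliable at margin $c$ on $\mathcal C_2$. This holds for any number of queries and rounds.*

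*(b) Take any base kernel with $\mathrm{KSD}(\gamma_d,\gamma_d)=0$ and $\sigma^2:=\mathbb E_{\gamma_d}u_{\gamma_d}(X,X)<\infty$. There are $P\in\mathcal C_2$ and $Q$ with*
$$\mathrm{KSD}(Q,P)\le\sigma e^{-cd},\qquad\mathrm{MMD}(Q,P)\ge c,\qquad\mathbb E_Px_1-\mathbb E_Qx_1\ge c\sqrt d .$$

For Gaussian and inverse multiquadric kernels of bandwidth at least one, $\sigma^2=O(d)$. The tests of Liu and Gandy remain valid for their stated hypotheses. Part (b) concerns what a KSD margin implies.

In the proof, $Q$ is a mixture of so many clusters that no two observations come from the same one. The potential contains a force on the first coordinate that is switched off near the clusters.

## 4 Tests with Adaptive Score Queries

### 4.1 A lower bound

One query at a fresh Gaussian point exposes the force in Proposition 1. Our main theorem shows that the force can be hidden from such queries too. Its proof is in Appendix B.2.

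**Theorem 2.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $\kappa\ge2$, $d^{-1/2}\le\theta\le1/2$ and $\Lambda=\log(N/\theta)$. If*
$$\theta\le\frac{c_*}{\kappa^2T^4\Lambda^2}\Big(1+\frac{C_*T\Lambda}{\sqrt\kappa}\Big)^{-2T}, \tag{2}$$
*then no $(T,N)$-test is reliable at margin $\theta$ on $\mathcal C_\kappa$.*

*This remains true if Type-I control is required only for null pairs in which $Q$ has a positive density, $x_1\sim\mathcal N(0,1)$ under $Q$, and $\mathbb E_Px_1\ge\theta\sqrt d$.*

The force is now active only at the end of a chain of $T$ hidden directions, and each round uncovers one link. Such chains are standard in optimization lower bounds (Nemirovski, 1994; Nesterov, 2004; Woodworth and Srebro, 2016; Carmon et al., 2020). A fixed chain would fail here, because an exact draw from $P$ already sits at its end.

We therefore let the directions vary randomly with position, using a smooth form of the random binning features of Rahimi and Recht (2007). An observation then reveals the chain only nearby. A test can rebuild the chain at a fresh location, or carry it away from an observation in short steps. Either route takes more than $T$ rounds.

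**Remark.** The choice $\theta=d^{-1/2}$ corresponds to an error of one standard deviation in the mean of one coordinate.

### 4.2 A matching test

Write $P^t=P*\mathcal N(0,tI)$, with density $p^t$. Our test uses the sample to guess $P^t$, and uses the score to check the guess. A smaller $t$ makes guessing harder and checking faster.

**Algorithm 1.** Here $c>0$ is a small constant depending on $\kappa$.

1. Set $t=(c\theta)^{1/T}/\kappa$. From the sample, compute the estimate $\hat P\in\mathcal C_\kappa$ of Lemma 8.
2. Draw $Y_1,\dots,Y_J$ from $\hat P^t$, where $J=\lceil(c\theta)^{-2}\rceil$.
3. In $T$ rounds, compute estimates $\hat s(Y_i)$ of $\nabla\log p^t(Y_i)$ as in Appendix B.3.
4. Set $\hat D=J^{-1}\sum_i|\nabla\log\hat p^t(Y_i)-\hat s(Y_i)|$. Reject $H_0$ if $\mathrm{MMD}(Q_N,\hat P)+12\hat D/\sqrt d\le\theta/2$.

**Theorem 3.** *Let $\kappa\ge2$ and $d^{-1/2}\le\theta\le1/2$. There is $C=C(\kappa)$ such that the following hold.*

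*(a) For every $T\ge1$, Algorithm 1 is reliable at margin $\theta$. It uses $T$ rounds, at most $(T/\theta)^C$ queries, and at most $\exp(C\theta^{-3/T}\log^3d)$ observations.*

*(b) There is a reliable test with at most $C\log(1/\theta)$ rounds and at most $\theta^{-C}$ queries and observations.*

Part (b) follows from known parallel sampling methods: it samples $P$ from scratch and runs a two-sample test. Both parts are proved in Appendix B.3.

### 4.3 The number of rounds

Let $T^*$ be the least $T\ge1$ for which a reliable $(T,N)$-test exists. The next result is proved in Appendix B.4.

**Corollary 4.** *Let $d^{-1/2}\le\theta\le1/2$.*

*(a) For fixed $\kappa$, large $d$ and $N\ge e^{\log^4d}$,*
$$T^*\asymp1+\frac{\log(1/\theta)}{\log\log N}.$$
*The lower bound holds for every $N\ge\max(16,1/\theta)$.*

*(b) Every reliable $(T,N)$-test has $\log(N/\theta)\ge c(\kappa)\,\theta^{-1/(2T+2)}/T$.*

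*(c) There is an absolute $c>0$ such that $\theta\le c\kappa^{-3}$ implies $T^*\ge\kappa^{1/4}/\sqrt{\log(N/\theta)}$.*

For example, fix $\kappa$, take $\theta=d^{-1/2}$, and allow a large polynomial budget. Checking a sample needs $\Omega(\log d/\log\log d)$ rounds. Producing a new sample of the same accuracy needs $O(\log d)$.

## 5 Conclusion

Even for well-conditioned log-concave targets, the score does not provide a cheap substitute for a two-sample test. With polynomial resources, a reliable test must be nearly as sequential as a sampler. Three questions remain open.

- **Polynomial budgets.** In this range our bounds differ by a factor $\log\log N$. For $N\ge e^{\log^4d}$ that saving is real, but Algorithm 1 is not computationally efficient.
- **Conditioning.** We do not know the optimal power of $\kappa$.
- **Additional structure.** Our null distributions $Q$ are not log-concave, and our targets have no sparse or low-dimensional structure. Assumptions of either kind may permit cheaper tests.

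## A Supplementary Results

We use chi-square tail bounds and Dudley's entropy bound (Vershynin, 2018). We also use that a law with $\nabla^2V\succeq\mu I$ satisfies the Poincaré inequality and Gaussian concentration with constant $1/\mu$ (Bakry et al., 2014). Finally, if two laws have proportional densities on a set $E$, then
$$\mathrm{TV}(P,P')\le\max\{P(E^c),P'(E^c)\}. \tag{3}$$
Constants $c,C$ may change between occurrences. They are absolute in A.1, B.1 and B.2, and may depend on $\kappa$ in A.2 and B.3.

### A.1 Tools for the lower bounds

**Lemma 5.** *Let $d$ be large, $\tau\le1/4$ and $1/\tau\le a\le\sqrt d$. Put $w(x)=\tau a^2\sin(x_1/a)$. Let $R=\gamma_1\otimes R'$ with $R'(|\cdot|^2\le2d)\ge1/2$, and let $R^w\propto e^wR$. If $P\in\mathcal C_\kappa$ satisfies $\mathrm{TV}(P,R^w)\le d^{-3}$, then for every $Q$ of the form $\gamma_1\otimes Q'$,*
$$\mathbb E_Px_1\ge c\tau a,\qquad\mathrm{MMD}(Q,P)\ge c\tau a/\sqrt d .$$

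*Proof.* Under $R^w$, the first coordinate $S$ is independent of the others. Integration by parts gives
$$\mathbb E[Sf(S)]=\mathbb E[f'(S)+\tau a\cos(S/a)f(S)].$$
Taking $f(s)=s$ gives $\mathbb ES^2\le2+\tau^2a^2\le a^2/2$. Taking $f=1$ then gives $\mathbb ES\ge\tau a/2$. Taking $f(s)=e^{-s^2/(2d)}$ gives
$$(1+1/d)\,\mathbb E[Sf(S)]\ge\tau a(1-\mathbb ES^2/a^2)\ge\tau a/2 .$$

The function $\psi(x)=d^{-1/2}x_1e^{-|x|^2/(2d)}$ has unit norm in the Hilbert space of $k$. It has mean zero under $Q$ and mean at least $c\tau a/\sqrt d$ under $R^w$. Replacing $R^w$ by $P$ changes the mean of $\psi$ by at most $2d^{-3}$. It changes the mean of $x_1$ by at most $C/d$, by Cauchy–Schwarz. Both changes are negligible because $\tau a\ge1$. ∎

The next lemma is a birthday argument. Arora et al. (2017) use a related small-support construction for generative models.

**Lemma 6.** *Let $\eta\in\{0,1/20\}$. Draw $\mu_1,\dots,\mu_M$ independently from $\mathcal N(0,(1-\eta^2)I_m)$. Set $\mu_0=0$ and $\nu=M^{-1}\sum_{l\ge1}\mathcal N(\mu_l,\eta^2I_m)$. There is an absolute $c_1>0$ such that the following hold.*

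*(a) With probability at least $1-(M+1)^2e^{-c_1m}$, there is a smooth $b:\mathbb R^m\to[0,1]$ that vanishes within distance $\sqrt m/4$ of every $\mu_l$ and satisfies*
$$\|D^ib\|\le Cm^{-i/2}\quad(i=1,2),\qquad\gamma_m(b\ne1)\le(M+1)e^{-c_1m}.$$

*(b) Averaged over the centres, $N$ draws from $\nu$ have law within total variation $N^2/M$ of $\gamma_m^{\otimes N}$. With probability at least $1-Ne^{-c_1m}$, each draw lies within $\sqrt m/10$ of a centre.*

*Proof.* With the probability stated in (a), all centres are more than $2\sqrt m/3$ apart. Take a smooth $\beta$ with values in $[0,1]$, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/9,\infty)$. Set $b(y)=1-\sum_l\beta(|y-\mu_l|^2/m)$. The summands have disjoint supports, and every ball of radius $\sqrt m/3$ has Gaussian mass at most $e^{-c_1m}$.

For (b), the draws are independent with law $\gamma_m$ conditionally on using distinct components. The last claim is a chi-square bound. ∎

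### A.2 Tools for the upper bound

The first lemma is a version of the Picard method cited in Section 2.3.

**Lemma 7.** *Let $\pi\propto e^{-|\xi|^2/2-W(\xi)}$ with $\|\nabla^2W\|\le q<1$, and let $\rho=\|\nabla W\|_{L^2(\pi)}$. For $n\ge0$ and $\delta\in(0,1)$, one can use $n$ rounds and at most $(2n/\delta)^C$ evaluations of $\nabla W$ to sample a law within $W_2$-distance $q^n\rho+\delta(\rho+\sqrt d)$ of $\pi$.*

*Proof.* The stationary Langevin diffusion for $\pi$ satisfies
$$X_u=O_u-\int_{-\infty}^ue^{v-u}\nabla W(X_v)\,dv,$$
where $O$ is a stationary Ornstein–Uhlenbeck process. On the grid $\epsilon\mathbb Z$, with $\lfloor v\rfloor$ denoting rounding down to the grid, set
$$X^0_u=O_u,\qquad X_u^{i+1}=O_u-\int_{u-S}^ue^{v-u}\nabla W(X^i_{\lfloor v\rfloor})\,dv .$$
Let $e_i=\sup_u\|X^i_u-X_u\|_{L^2}$, so that $e_0\le\rho$. For $\epsilon\le1$ we have $\|X_v-X_{\lfloor v\rfloor}\|_{L^2}\le3\sqrt{\epsilon d}$. Hence
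$$e_{i+1}\le qe_i+3\sqrt{\epsilon d}+e^{-S}\rho.$$
For $n\ge1$, take $\epsilon=(\delta/3n)^2$ and $S=\log(2n/\delta)$. The output $X^n_0$ needs $n$ rounds and $O(n^2S/\epsilon)$ evaluations. ∎

For $P\in\mathcal C_\kappa$ and $t\le1$, let $P^t_y\propto e^{-V(x)-|x-y|^2/(2t)}$ and $U=-\log p^t$. Differentiation gives
$$\nabla^2U=\mathbb E_{P^t_y}\nabla^2V-\mathrm{Cov}_{P_y^t}(\nabla V)=I/t-\mathrm{Cov}(P^t_y)/t^2.$$
The mode of $P^t_y$ has norm at most $|y|$. Together with strong log-concavity, these facts give
$$\tfrac13I\preceq\nabla^2U\preceq\kappa I,\quad\nabla U(y)=\mathbb E_{P^t_y}\nabla V,\quad\mathbb E_{P^t_y}|\nabla V|^2\le C(|y|^2+d),\quad\mathbb E_{P^t}|Y|^4\le Cd^2. \tag{4}$$

The next lemma uses low-degree approximation, in the spirit of Gatmiry et al. (2024) and Bizeul and Klartag (2025).

**Lemma 8.** *Let $t,\delta\in(0,1/2]$. There is an estimator $\hat P$ with values in $\mathcal C_\kappa$ that uses $\exp(Ct^{-3}\log^3(d/(t\delta)))$ draws from any $P\in\mathcal C_\kappa$ and satisfies $\mathrm{TV}(\hat P^t,P^t)\le\delta$ with probability at least $7/8$.*

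*Proof.* We bound the covering number of $\{P^t:P\in\mathcal C_\kappa\}$. Put $s=t/2$ and $U=-\log p^s$. For a smooth map $F$ into $\mathbb R^d$, define
$$[F]_j=\sup_{x,\,|v|=1}\|\nabla^j\langle v,F\rangle(x)\|_{\mathrm{HS}}/j!\,.$$
The chain rule gives
$$[f\circ F]_n\le\sum_j[f]_j\sum_{n_1+\dots+n_j=n}\prod_i[F]_{n_i},\qquad n_i\ge1. \tag{5}$$

*Derivatives of $U$.* For $j\ge2$, the tensor $-s^{j+1}\nabla^{j+1}U(y)$ is the $(j+1)$-st cumulant of $X\sim P^s_y$. Its pairing with $v\otimes A$, for a symmetric $j$-tensor $A$, equals $\mathrm{Cov}(\langle v,X\rangle,f_A(X))$. Here $f_A$ is the Appell polynomial
$$f_A(x)=\Big\langle A,\nabla_\xi^j\frac{e^{\langle\xi,x\rangle}}{\mathbb Ee^{\langle\xi,X\rangle}}\Big|_{\xi=0}\Big\rangle .$$
We have $\mathbb E\nabla^if_A=0$ for $i<j$, and $\nabla^jf_A=j!A$. The Poincaré constant of $P_y^s$ is at most $s$. Applying the inequality $j$ times gives $\|f_A\|_{L^2}\le s^{j/2}j!\|A\|_{\mathrm{HS}}$. Therefore $[\nabla U]_j\le s^{-(j+1)/2}$.

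*A smooth sampler.* Let $F_0=0$ and
$$F_{i+1}=F_i-\epsilon\nabla U(F_i)+\sqrt{2\epsilon}\,Z_{i+1},$$
with $\epsilon\le1/\kappa$ and independent $Z_i\sim\gamma_d$. Theorem 1 of Dalalyan and Karagulyan (2019) and (4) bound the $W_2$-distance from the law of $F_i$ to $P^s$ by $C\sqrt d\,((1-\epsilon/3)^i+\sqrt\epsilon)$. Given $\zeta\in(0,1/2)$, a suitable $\epsilon$ makes this at most $\zeta$ after $I\le(d/\zeta)^C$ steps.

Regard $F_i$ as a function of $(Z_1,\dots,Z_I)$. Since $[F_{i+1}]_1^2\le(1-\epsilon/3)[F_i]_1^2+2\epsilon$, we have $[F_i]_1\le3$. Set $r=s^{3/2}/96$ and $A_i=\sum_{n\ge2}[F_i]_nr^n$. By (5),
$$A_{i+1}\le(1-\epsilon/3)A_i+\epsilon\sum_{j\ge2}s^{-(j+1)/2}(3r+A_i)^j .$$
If $A_i\le r$, the sum is at most $32r^2s^{-3/2}=r/3$. By induction $A_I\le r$, so $[F_I]_n\le r^{-n}$ for $n\ge2$.

*Covering.* By the Hermite expansion, the squared $L^2$-distance from $F_I$ to polynomial maps of degree $K>n$ is at most $d\,(n!\,r^{-n})^2/(K-n)^n$. Take $n=\lceil\log_2(\sqrt d/\zeta)\rceil$ and $K=n+\lceil4n^2/r^2\rceil$. The bound is then at most $\zeta^2$.

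These maps form a space of dimension at most $d(Id+1)^K$. A $\zeta$-net of its $L^2$-ball of radius $C\sqrt d$ gives a $3\zeta$-cover of $\{P^s\}$ in $W_2$. Convolving with $\mathcal N(0,sI)$ gives a $3\zeta/\sqrt s$-cover of $\{P^t\}$ in total variation.

Choose $\zeta=c\delta\sqrt s$ and move the centres into the class. We obtain a $\delta/100$-cover $\mathcal M$ with $\log|\mathcal M|\le\exp(Ct^{-3}\log^3(d/(t\delta)))$. Yatracos' minimum distance estimator over $\mathcal M$ has expected error at most $3\delta/100+C\sqrt{\log(2|\mathcal M|)/N}$ (Devroye and Lugosi, 2001, Chapter 7). Apply it to the observations with $\mathcal N(0,tI)$ noise added, and use Markov's inequality. ∎

## B Proofs

### B.1 Proof of Proposition 1

Write $x=(x_1,y)$ with $y\in\mathbb R^m$ and $m=d-1$. Take $a=\sqrt m$, a small constant $\tau$, and $M=\lceil e^{3cd}\rceil$. With $w$ and $b$ from Lemmas 5 and 6, define
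$$V(x)=|x|^2/2-w(x)b(y).$$
The Hessian of $wb$ has norm at most $C\tau$, and $b$ vanishes near $0$. Hence $P\propto e^{-V}$ belongs to $\mathcal C_2$.

By (3), applied to $E=\{b=1\}$,
$$\mathrm{TV}(P,\gamma_d^w)\le e^{2\tau m}(M+1)e^{-c_1m}\le d^{-3}$$
when $\tau$ and $c$ are small. Lemma 5 gives the required MMD and mean gaps for $Q=\gamma_1\otimes\nu$.

For (a), take $\eta=1/20$. By Lemma 6, the averaged law of the sample is within $o(1)$ of that of a sample from $\gamma_d$. With probability $1-o(1)$, $V=|x|^2/2$ near every permitted query. The average rejection probability on these null pairs is thus within $o(1)$ of the rejection probability at $Q=P=\gamma_d$. The test cannot be reliable.

For (b), take $\eta=0$. Then $s_p(x)=-x$ on the support of $Q$, so $\mathrm{KSD}(Q,P)=\mathrm{KSD}(Q,\gamma_d)$. The Stein embedding of $Q$ for the target $\gamma_d$ is an average of $M$ independent centred terms. Hence $\mathbb E\,\mathrm{KSD}^2(Q,\gamma_d)\le\sigma^2/M$, and Markov's inequality finishes the proof. ∎

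### B.2 Proof of Theorem 2

Write $x=(x_1,y,z_1,\dots,z_T)$ with $z_j\in\mathbb R^\ell$ and $y\in\mathbb R^m$, where $\ell=\lfloor d/(2T)\rfloor$ and $m=d-1-T\ell$. Set
$$L=\lceil C_0\Lambda\rceil,\quad B=TL,\quad\lambda=\frac{c_0\kappa}{B^2},\quad\tau=\frac{c_0}{B^2},\quad A=\frac{c_0\sqrt\ell}{\kappa T},\quad a=\frac{A(1+\lambda^{-1/2})^{-2T}}{12(1+\lambda)\sqrt T}.$$
We choose $C_0$ large, then $c_0$ small, then $C_*$ large, and finally $c_*$ small.

Condition (2) and $\theta\ge d^{-1/2}$ give $\theta\le c_*$, $B\le1/\theta$ and $d\ge c_*^{-2}T^8\Lambda^4$. They also make $\ell/\Lambda$ and $\tau a/(\theta\sqrt d)$ as large as we wish. Since $\log d\le\theta^2d+2\Lambda$, it follows that
$$\tau a\ge1,\qquad L\le L\theta\sqrt d\le a\le c_0\sqrt\ell,\qquad a^2\ge100\log d. \tag{6}$$

**Step 1: position-dependent directions.** Fix a smooth $\varphi$, compactly supported in $(-1,1)$, with $\sum_{n\in\mathbb Z}\varphi(\cdot-n)^2=1$. Let $\delta=\sqrt m/(40T)$. Define the unit vectors
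$$\Psi(y)=\big(2^{-m/2}\varphi(\langle\omega,y\rangle/\delta-n)\big)_{\omega\in\{\pm1\}^m,\,n\in\mathbb Z},\qquad\Phi(y)=\Psi(y)^{\otimes L}.$$
Let $I(y)$ be the finite set of indices $\alpha$ with $y\in\operatorname{supp}\Phi_\alpha$. All other coordinates of $\Phi$ vanish in a neighbourhood of $y$.

Suppose $|y-y'|\ge4\delta$. By the Paley–Zygmund inequality, $|\langle\omega,y-y'\rangle|\ge2\delta$ for at least $3/16$ of all $\omega$. For those $\omega$, no coordinate of $\Psi$ has both points in its support. Therefore
$$\sum_{\alpha\in I(y')}\Phi_\alpha(y)^2\le(13/16)^L\le\theta^{10}/(2N). \tag{7}$$

Khintchine's inequality gives $\|D^i\Psi\|\le C\delta^{-i}$ for $i\le3$. First derivatives of $\Psi$ are orthogonal to $\Psi$. The product rule therefore gives
$$\|D^i\Phi\|\le C(\sqrt L/\delta)^i\quad(i=1,2),\qquad\|D^3\Phi\|\le C(L/\delta)^3.$$

Take independent coefficients $g_{j,\alpha}\sim\gamma_\ell$. Define
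$$G_j(y)=\ell^{-1/2}\sum_\alpha\Phi_\alpha(y)g_{j,\alpha},\qquad G=(G_1,\dots,G_T).$$
For $i=1,2$, consider the Gaussian process $\langle u,D^iG(y)[e^{\otimes i}]\rangle$, indexed by unit vectors $u,e$ and by $|y|\le2\sqrt m$. Its standard deviation is at most $\sigma_i=C\ell^{-1/2}(\sqrt L/\delta)^i$. It is $CB^2\sigma_i$-Lipschitz in $L^2$ as a function of $(u,e,y/\sqrt m)$.

Dudley's bound shows that its expected supremum is at most $C\sigma_i\sqrt{d\log B}\le C\sigma_i\sqrt{dL}$. So, with probability at least $0.99$,
$$\|D^iG(y)\|\le C(B/\sqrt\ell)^i\qquad\text{for all }|y|\le2\sqrt m,\ i=1,2. \tag{8}$$

Fix a smooth $\vartheta$ with $0\le\vartheta(u)\le\min(4,u^{-1/2})$ and $\vartheta(u)=u^{-1/2}$ for $u\ge1/4$. Define the chain coordinates
$$h_j(x)=\vartheta(|G_j(y)|^2)\,\langle G_j(y),z_j\rangle,\qquad h=(h_1,\dots,h_T).$$
Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[1/2,2]$ and supported in $[1/4,4]$. Set $\chi(x)=\chi_0(|y|^2/m)\prod_j\chi_0(|z_j|^2/\ell)$.

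The map $g\mapsto\vartheta(|g|^2)g$ has bounded first and second derivatives. Hence (8) gives, on $\operatorname{supp}\chi$,
$$|h|\le2\sqrt{T\ell},\quad\|Dh\|\le CB,\quad\|D^2h\|\le CB^2/\sqrt\ell,\quad\|D^i\chi\|\le C(T/\ell)^{i/2}\ \ (i=1,2). \tag{9}$$

**Step 2: the chain.** Let $H$ be smooth and zero on $(-\infty,3a]$. Require $0\le H''\le\lambda$, with $H''=\lambda$ on $[4a,A]$ and $H''=0$ beyond $A+a$. Then $0\le H'\le\lambda A$, and $|H'(u)-\lambda u|\le4\lambda a$ on $[0,A]$. For $u\in\mathbb R^T$, put $u_0=A$ and
$$F(u)=\sum_{j=1}^TH(u_{j-1}-u_j).$$
We claim that the law $\pi\propto e^{-|u|^2/2-F(u)}$ satisfies
$$\pi(u_T<2a)\le e^{-a^2/2}. \tag{10}$$

Define $\beta>0$ by $2\sinh(\beta/2)=\lambda^{-1/2}$, so that $e^{\beta/2}\le1+\lambda^{-1/2}$. The quadratic $|u|^2/2+\frac\lambda2\sum_j(u_{j-1}-u_j)^2$ is minimized at
$$u^*_j=A\,\frac{\cosh(\beta(T+\frac12-j))}{\cosh(\beta(T+\frac12))}.$$
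In particular, $u_T^*\ge Ae^{-\beta T}\ge12(1+\lambda)\sqrt T\,a$.

The differences $u^*_{j-1}-u^*_j$ lie in $[0,A]$, so $|u^*+\nabla F(u^*)|\le8\lambda a\sqrt T$. Integration by parts gives $\mathbb E_\pi\langle u+\nabla F(u),u-u^*\rangle=T$. Convexity of $F$ then yields
$$(\mathbb E_\pi|u-u^*|^2)^{1/2}\le(8\lambda a+1)\sqrt T.$$
Thus $\mathbb E_\pi u_T\ge3a$, and Gaussian concentration proves (10).

**Step 3: two targets.** Apply Lemma 6 with $M=100N^2$ and $\eta=1/20$, independently of the coefficients. Set $b=0$ if the event in Lemma 6(a) fails. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[2,\infty)$. With $w$ as in Lemma 5, define
$$V_1=|x|^2/2+\chi\,F(h),\qquad V_0=V_1-w\,\chi\,b(y)\,\zeta(h_T/a),\qquad P_i\propto e^{-V_i}.$$
Both potentials equal $|x|^2/2$ near the origin.

Assume (8). On $\operatorname{supp}\chi$ we have
$$0\le F(h)\le3c_0^2\ell/B^2,\qquad|\nabla F|\le c_0^2\sqrt\ell/B^2,\qquad0\preceq\nabla^2F\preceq4\lambda I .$$
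By (9), the Hessian of $\chi F(h)$ equals $\chi\,Dh^\top\nabla^2F\,Dh$ plus a term of norm at most $Cc_0^2$. The first matrix is positive semidefinite, with norm at most $Cc_0\kappa$.

Each of $\sin(x_1/a)$, $\chi$, $b$ and $\zeta(h_T/a)$ has $i$-th derivative bounded by $C(B/a)^i$ on $\operatorname{supp}\chi$, for $i\le2$. So $\|\nabla^2(V_0-V_1)\|\le C\tau B^2=Cc_0$. For small $c_0$, both $P_0$ and $P_1$ belong to $\mathcal C_\kappa$.

**Step 4: the null pair.** Let $h_j^\circ=\langle G_j(y)/|G_j(y)|,z_j\rangle$, using a fixed unit vector if $G_j(y)=0$. Let $R\propto e^{-F(h^\circ)}\gamma_d$. By rotational invariance in each $z_j$, the variables $x_1$, $y$ and $h^\circ$ are independent under $R$, with laws $\gamma_1$, $\gamma_m$ and $\pi$.

Define $Q$ from $R$ by replacing the law of $y$ with $\nu$, keeping the conditional law of the other coordinates. Then $Q$ has a positive density and has the form $\gamma_1\otimes Q'$.

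Let $E$ be the set on which $|y|^2/m$ and all $|z_j|^2/\ell$ lie in $[1/2,2]$, and all $|G_j(y)|\ge1/2$. For fixed $y$, $G_j(y)\sim\mathcal N(0,I/\ell)$. Chi-square bounds and Markov's inequality give an absolute $c_2>0$ such that, with probability at least $0.99$,
$$\gamma_d(E^c)\le e^{-2c_2\ell}. \tag{11}$$

Assume (8), (11) and the event in Lemma 6(a). The unnormalized densities of $P_1$ and $R$ with respect to $\gamma_d$ are at most $1$. On $E$ they agree and are at least $e^{-3c_0^2\ell}$. Hence, by (3),
$$R(E^c)\le e^{-c_2\ell},\qquad\mathrm{TV}(P_1,R)\le e^{-c_2\ell}. \tag{12}$$

Let $E'=E\cap\{b=1\}\cap\{h_T\ge2a\}$. By (6), (10), (12) and Lemma 6, both $R$ and $P_1$ give its complement mass at most $2e^{-a^2/2}$. The densities of $P_0$ and $R^w$ are proportional on $E'$, and $|w|\le\tau a^2$. Therefore
$$\mathrm{TV}(P_0,R^w)\le2e^{2\tau a^2-a^2/2}\le d^{-3}.$$
Lemma 5 now gives $\mathrm{MMD}(Q,P_0)\ge\theta$ and $\mathbb E_{P_0}x_1\ge\theta\sqrt d$.

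**Step 5: no query reaches the force.** In this step we do not condition on (8) or (11). To *expose level $j$ at $y$* means to reveal $g_{j,\alpha}$ for all $\alpha\in I(y)$.

Generate a sample from $Q$ as follows. Draw $Y_1,\dots,Y_N$ from $\nu$, expose all levels at these points, and then draw the remaining coordinates.

Call a query $x$ in round $r$ *near* if its $y$-component is within $4\delta r$ of some $Y_i$. Otherwise call it *far*. Run the test with the following simulated answers.

- At a near query, expose all levels and answer according to $V_1$.
- At a far query, expose levels $1,\dots,r$. Answer according to $V_1$ with the terms $j>r$ removed from $F$.

Every answer depends only on exposed coefficients. Given the past, the unexposed coefficients are therefore still independent standard Gaussians.

We claim that, with probability at least $0.98$, every far query $x\in\operatorname{supp}\chi$ in every round $r$ satisfies
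$$|h_j(x)|\le a\qquad\text{for all }j\ge r. \tag{13}$$

Fix $r$ and $j\ge r$. Let $\mathcal I$ be the set of indices exposed at level $j$ before round $r$, and put
$$S(y)=\sum_{\alpha\in\mathcal I}\Phi_\alpha(y)g_{j,\alpha},\qquad v(y)=\Big(\sum_{\alpha\in\mathcal I}\Phi_\alpha(y)^2\Big)^{1/2}.$$
Level $j$ has so far been exposed at no more than $2N$ points, each within $4\delta(r-1)$ of some $Y_i$. By (7), every far query has $v(y)\le\rho:=\theta^5$.

*The exposed part.* The query depends on the exposed coefficients, so we bound $S$ uniformly. Reveal the coefficients one at a time. For fixed $y$ and a fixed unit vector $u$, the variable $Z(y,u)=\langle u,S(y)\rangle$ is then the final value of a martingale with conditionally Gaussian increments. Its total conditional variance is $v(y)^2$.

The exponential martingale gives two facts. First, for $\xi>0$,
$$\Pr\big(Z(y,u)\ge\xi,\ v(y)\le2\rho\big)\le e^{-\xi^2/(8\rho^2)}.$$
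Second, $Z$ has sub-Gaussian increments for the deterministic metric $|u-u'|+CB|y-y'|/\sqrt m$. This metric dominates both $|\Phi(y)\otimes u-\Phi(y')\otimes u'|$ and $|v(y)-v(y')|$.

For $\epsilon\le1$, the set $\{|y|\le2\sqrt m,\ |u|=1\}$ has an $\epsilon$-net of size at most $(CB/\epsilon)^d$ in this metric. Apply the first fact on a $\rho$-net, and Dudley's bound to increments over distance at most $\rho$. This gives
$$\mathbb E\sup\{|S(y)|:\ |y|\le2\sqrt m,\ v(y)\le\rho\}\le C\rho\sqrt{d\log(B/\rho)}\le C\theta^4\sqrt d ,$$
where an empty supremum is zero. Recall that $a\ge\theta\sqrt d$ and $T\le1/\theta$. With probability at least $1-C\theta\ge0.99$, the supremum is therefore at most $a/16$ for all pairs $(r,j)$. Since $|z_j|\le2\sqrt\ell$, the exposed part of $\langle G_j(y),z_j\rangle$ is then at most $a/8$ in absolute value.

*The unexposed part.* Given the history before round $r$, the query is fixed. The unexposed part of $\langle G_j(y),z_j\rangle$ is then centred Gaussian with variance at most $4$. The probability that it exceeds $a/8$ in absolute value for some query and level is at most $2NTe^{-a^2/512}\le0.01$. As $\vartheta\le4$, this proves (13).

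Under (13), the removed terms of $F$ and the factor $\zeta(h_T/a)$ vanish in a neighbourhood of each far query in $\operatorname{supp}\chi$. Outside $\operatorname{supp}\chi$, all the potentials equal $|x|^2/2$.

By Lemma 6, with probability at least $0.99$ every near query lies within $4\delta T+\sqrt m/10=\sqrt m/5$ of a centre. There $b$ vanishes locally.

So, with probability at least $0.97$, every simulated answer is correct for both $V_0$ and $V_1$, to all orders. By induction on the rounds, the test then has the same transcript under both potentials.

**Step 6: conclusion.** Suppose the test is reliable, and average over the random construction. Events (8) and (11) hold together with probability at least $0.98$. With a sample from $P_1$ and answers from $V_1$, the test therefore rejects with probability at least $0.73$.

Replace the sample by one from $Q$. By (12) and Lemma 6(b), the joint law of the coefficients and the sample changes in total variation by at most $0.02+Ne^{-c_2\ell}+0.01\le0.04$. Next replace $V_1$ by $V_0$. By Step 5, the rejection probability changes by at most $0.03$.

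By Steps 3 and 4, $(Q,P_0)$ is a null pair of the stated form except with probability $0.03$. Some such pair is therefore rejected with probability at least $0.63>1/4$, a contradiction. ∎

### B.3 Proof of Theorem 3

**(a)** Put $\Gamma=\nabla\log\hat p^t-\nabla\log p^t$ and $D=\mathbb E_{\hat P^t}|\Gamma|$.

*$D$ controls the MMD.* Run stationary Langevin diffusions $X$ for $P^t$ and $X'$ for $\hat P^t$ with the same noise. By (4),
$$\tfrac{d}{du}|X_u-X'_u|\le-\tfrac13|X_u-X'_u|+|\Gamma(X'_u)|.$$
Hence $W_1(\hat P^t,P^t)\le3D$.

Let $k'(x,x')=\exp(-|x-x'|^2/(2(d-2t)))$. Convolving $k'$ with $\mathcal N(0,tI)$ in both arguments gives $(1-2t/d)^{d/2}k$. Since $d\ge4$,
$$\mathrm{MMD}(\hat P,P)\le e\,\mathrm{MMD}_{k'}(\hat P^t,P^t)\le\frac{3eD}{\sqrt{d-2t}}\le\frac{12D}{\sqrt d}. \tag{14}$$

*Estimating $D$.* Given $y$, apply Lemma 7 to $W(\xi)=V(y+\sqrt t\,\xi)$, with $q=\kappa t$, $n=T-1$ and $\delta=c\theta$. Here $y+\sqrt t\,\xi\sim P^t_y$ when $\xi\sim\pi$, and $\rho\le C\sqrt t\,(|y|+\sqrt d)$ by (4). Use the last round to evaluate $-\nabla V(y+\sqrt t\,\hat\xi)$ at the output $\hat\xi$. Let $\hat s(y)$ be the average of $J$ parallel copies.

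By (4), the bias is at most $\kappa\sqrt t\,(q^{T-1}\rho+\delta(\rho+\sqrt d))$. The variance is at most $C(|y|^2+d)/J$. Since $q^T=c\theta$,
$$\mathbb E|\hat s(y)-\nabla\log p^t(y)|\le Cc\theta(|y|+\sqrt d).$$
Averaging over $Y_1,\dots,Y_J$ gives $\mathbb E[\,|\hat D-D|\mid\hat P\,]\le Cc\theta\sqrt d$, where $C$ does not depend on $c$. The procedure uses $T$ rounds and polynomially many queries in $T/\theta$.

*Type-I error.* Take $c$ small and $N\ge(c\theta)^{-2}$. By (1) and Markov's inequality, with probability at least $7/8$,
$$\mathrm{MMD}(Q_N,Q)+12|\hat D-D|/\sqrt d\le\theta/4. \tag{15}$$
On this event, (14) and the triangle inequality show that rejection implies $\mathrm{MMD}(Q,P)\le3\theta/4$. This holds for every $Q$.

*Power.* Let $Q=P$ and $f=\operatorname{div}\Gamma+\langle\Gamma,\nabla\log p^t\rangle$. Integration by parts gives $\mathbb E_{P^t}f=0$ and $\mathbb E_{\hat P^t}f=-\mathbb E_{\hat P^t}|\Gamma|^2$. By (4), $|f(y)|\le C(d+|y|^2)$. Cauchy–Schwarz then yields
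$$D^2\le Cd\,\mathrm{TV}(\hat P^t,P^t)^{1/2}.$$
Apply Lemma 8 with accuracy a small multiple of $\theta^4$. This takes $\exp(C\theta^{-3/T}\log^3d)$ observations and gives $D\le\theta\sqrt d/96$ with probability at least $7/8$. If (15) also holds, the test statistic is at most $\theta/4+24D/\sqrt d\le\theta/2$. So the test rejects with probability at least $3/4$.

**(b)** Apply Lemma 7 to $W(\xi)=V(\xi/\sqrt\kappa)-|\xi|^2/2$, for which $q=1-1/(2\kappa)$ and $\rho\le C\sqrt d$. After rescaling, $C\log(1/\theta)$ rounds give a law $P'$ with $\mathrm{MMD}(P',P)\le\theta/8$, by (1). Draw $n=\lceil C\theta^{-2}\rceil$ copies in parallel and reject if $\mathrm{MMD}(Q_n,P'_n)\le\theta/2$. Reliability follows from (1) and Markov's inequality. ∎

### B.4 Proof of Corollary 4

If a reliable test exists, then (2) fails. For fixed $\kappa$ this gives $1/\theta\le(CT\Lambda)^{2T+2}$, which is (b).

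Now let $N\ge\max(16,1/\theta)$, so that $\Lambda\le2\log N$. If $T\le\log N$, the last inequality gives $\log(1/\theta)\le CT\log\log N$. Otherwise $T>\log N\ge\log(1/\theta)$. This proves the lower bound in (a).

For the upper bound, take $T=\lceil15\log(1/\theta)/\log\log N\rceil$. Then $\theta^{-3/T}\le(\log N)^{1/5}$ and $\log^3d\le(\log N)^{3/4}$. For large $d$, the test of Theorem 3(a) fits within the budget.

For (c), suppose $T^2\Lambda\le\sqrt\kappa$. The right side of (2) is then at least $c_*e^{-2C_*}\kappa^{-3}$. Theorem 2 therefore excludes a reliable test whenever $\theta\le c_*e^{-2C_*}\kappa^{-3}$. ∎
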